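\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\e}{\mathrm e}
\newcommand{\dx}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Top-Down Sensitivity Analysis for Archimedean Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which generalized ANOVA terms of a function of order $q$ in $d$ variables are determined by an approximation with small $L_2$ error, when the inputs follow an Archimedean copula with completely monotone generator. The terms that are maximal with respect to inclusion are stable, with a constant independent of $d$, if and only if $q$ one-dimensional inequalities hold for the generator. The same inequalities characterize existence and uniqueness of the decomposition in dimension $q+1$. They hold for all Clayton, Gumbel and Frank copulas with positive dependence, however strong, and they fail for a Pareto frailty exactly when its tail index is one of $1,\ldots,q-1$.

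Terms of order $1\le j<q$ behave differently. Their squared error is amplified by a factor $O(d^{q-j})$, this exponent is optimal in the class, and an exponent below one is possible only for independent inputs. Consequently, the top-down loop of ANOVA-boosting finds the correct interactions at an accuracy independent of $d$, whereas thresholding all Sobol indices at once can fail.
\end{abstract}

\section{Introduction}
A regression model in many variables is often interpreted through its expansion
\begin{equation}\label{eq:anova}
f(x)=\sum_{u\subseteq[d]}f_u(x_u)
\end{equation}
into main effects and interactions. For dependent inputs with density $\mu$, each term $f_u$ is required to be orthogonal to all functions of a proper subset of its variables. This is the generalized analysis of variance (ANOVA) decomposition \cite{St94,Ho07}. In practice one decomposes an approximation $f^\#$ in place of $f$, and the only error that can be measured on test data is $\norm{f-f^\#}_{L_2(\mu)}$. Since the terms are not mutually orthogonal, large errors $f_u-f_u^\#$ may cancel in the sum.

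The ANOVA-boosting method of Potts and Weidensager \cite[Algorithm 2]{PoWe25} depends on this issue. It fits random Fourier features on all sets of at most $q$ variables and discards the sets with a small Sobol index. It does so in a loop that starts at order $q$ and moves downwards, and it returns the maximal surviving sets. The authors test it with Clayton, Gumbel and Frank copulas. They also report that the correct terms are missed if the loop is replaced by a single thresholding step, because the variances of order less than $q$ are estimated poorly \cite[Section 5.2]{PoWe25}. This suggests the following question.
\begin{quote}
\emph{Under these copulas, which ANOVA terms does a good fit determine? Are the maximal terms intrinsically better conditioned than the others?}
\end{quote}
We show that they are, and we characterize the generators for which the problem is well posed.

Section~\ref{sec:setting} states the characterization and gives examples. The main tool, a Poincar\'e-type inequality for mixed differences, is proved in Section~\ref{sec:mixed} and applied to the maximal terms in Section~\ref{sec:max}. Section~\ref{sec:lower} treats terms of lower order, and Section~\ref{sec:loop} returns to the algorithm. A one-dimensional estimate is deferred to Appendix~\ref{sec:app}.

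\subsubsection*{Main contributions}
\begin{itemize}
\item We give a necessary and sufficient condition on the generator for the maximal terms to be stable uniformly in $d$ (Theorem~\ref{thm:main}). It does not require weak dependence and it allows tail dependence.
\item We prove that the generalized ANOVA decomposition exists for the Clayton and Gumbel copulas in every dimension. For Pareto frailties it fails at isolated parameter values (Examples~\ref{ex:three} and~\ref{ex:pareto}).
\item We find the optimal growth $d^{q-j}$ of the error amplification at order $j$, and show that every dependent copula of the class is ill-conditioned at all orders $1\le j<q$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item We separate the top-down loop from single-step thresholding (Corollary~\ref{cor:loop}).
\end{itemize}

\subsubsection*{Related work}
\begin{itemize}
\item Stone \cite{St94} and Ferrere et al.\ \cite{Fe26} prove stability for densities bounded above and below. Chastaing, Gamboa and Prieur \cite{ChGa12} need only $\mu\ge c\,\mu_u\mu_{u^c}$, and obtain a constant that is exponential in the number of terms. These hypotheses exclude the Clayton and Gumbel copulas.
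\item Il Idrissi et al.\ \cite{Il23} assume that a matrix of subspace angles is positive definite. For exchangeable inputs with pairwise maximal correlation $\varrho$, its block of singletons has the eigenvalue $1-(d-1)\varrho$. Hence the assumption fails for every dependent Archimedean copula once $d$ is large. Kuskova, Zaytsev and Coppedge \cite{Ku26} prove closedness of the low-order spaces beyond this assumption, for three Gaussian inputs with one correlated pair.
\item For $q=1$, stability amounts to $\varrho<1$. For the standard Archimedean families this is known from the theory of copula-based Markov chains \cite{Be12,LoPe12}. Dimension-free bounds for additive functions under Gaussian copulas are due to Guo and Zhang \cite{GuZh19}.
\item Conditional orthogonal decompositions for conditionally independent variables are used in \cite{DeVu24}. The new step here is the passage from conditional terms, which depend on a latent variable, to the terms in \eqref{eq:anova}. It uses the mixed-difference formula of Liu and Owen \cite{LiOw06} and the familiar device of chaining local approximations by a weighted Hardy inequality, cf.\ \cite{Mu72}.
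\end{itemize}

\subsubsection*{Definitions and Notation}
We write $[d]=\{1,\ldots,d\}$, $U_q=\{u\subseteq[d]:|u|\le q\}$ and $|x_u|_1=\sum_{i\in u}|x_i|$. For a family $U$ of subsets of $[d]$, let $\underline U$ be its downward closure and $\max U$ the family of its maximal elements. The latter is anti downward closed in the terminology of \cite{PoWe25}. The norm of $L_2(\mu)$ is $\norm\cdot$, the variance is $\sigma^2$, and $\mu_u$ are the marginals. Put $V_\varnothing=\C$ and
\[
V_u=\{h\in L_2(\mu_u): h\perp L_2(\mu_v)\text{ for all }v\subsetneq u\}.
\]
A \emph{generalized ANOVA decomposition} is a representation \eqref{eq:anova} with $f_u\in V_u$. Let $H(U)$ consist of all $f\in L_2(\mu)$ of the form $\sum_{u\in U}\varphi_u(x_u)$, where the $\varphi_u$ are only assumed to be measurable. Let $\N_u$ consist of all sums $\sum_{v\subsetneq u}\varphi_v(x_v)$ of measurable functions. Constants in $\lesssim$ and $\asymp$ depend only on the generator and on the order under consideration.

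\section{The generalized ANOVA decomposition for Archimedean copulas}\label{sec:setting}
We consider copulas $\psi(\psi^{-1}(y_1)+\dots+\psi^{-1}(y_d))$ whose generator $\psi$ is the Laplace transform of a probability measure $\nu$ on $(0,\infty)$, the \emph{frailty distribution}. These are the Archimedean generators that are admissible in all dimensions. Define
\[
g_j(t)=(-1)^j\psi^{(j)}(t)=\int z^j\e^{-zt}\dx\nu(z),\qquad \lambda_j(t)=\frac{g_{j+1}(t)}{g_j(t)},
\]
where $g_j(0)=\infty$ is allowed. By the Cauchy--Schwarz inequality, $\lambda_j(t)$ increases in $j$ and decreases in $t>0$. It does so strictly unless $\nu$ is a point mass, which is the case of independence.

Draw $z$ from $\nu$, and then draw $X_1,\ldots,X_d$ independently from the exponential law $\pi_z$ with rate $z$. The vector $(\psi(X_i))_{i}$ is distributed according to the copula \cite{MaOl88}. The ANOVA decomposition is unaffected by almost everywhere invertible changes of the single coordinates. For arbitrary continuous marginals we may therefore assume
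\begin{equation}\label{eq:mixture}
\mu_u(x_u)=g_{|u|}(|x_u|_1)\quad\text{on }(0,\infty)^{|u|},\qquad \norm f^2=\int\norm f_z^2\dx\nu(z).
\end{equation}
Here $\norm\cdot_z$ is the $L_2$ norm for the product measure, which we also call $\pi_z$. The classical, mutually orthogonal ANOVA terms of $f\in L_2(\pi_z)$ are denoted by $f_u^z$.

\begin{definition}
The generator satisfies \textbf{condition $(C_j)$} if there is a constant $\Gamma$ such that
\begin{equation}\label{eq:C}
\min\{g_j(t+s),\;g_j(t)-g_j(t+s)\}\le\Gamma\,s\,g_{j+1}(t+s)\qquad\text{for all }s>0.
\end{equation}
This is required for $t=0$ if $j=0$, and for all $t>0$ if $j\ge1$. In the second case it extends to $t=0$ by taking the limit.
\end{definition}

Given $X_1+\dots+X_j=t$, the next coordinate has the survival function $g_j(t+s)/g_j(t)$. Thus $(C_j)$ is a uniform Cheeger inequality for the conditional law of $\log X_{j+1}$.

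\begin{theorem}\label{thm:main}
For $q\ge1$ the following statements are equivalent.
\begin{itemize}
\item[(a)] The conditions $(C_0),\ldots,(C_{q-1})$ hold.
\item[(b)] There is a constant $C_{\psi,q}$ such that, for every $d$ and every downward closed $U\subseteq U_q$, each $f\in H(U)$ has exactly one representation $f=\sum_{u\in U}f_u$ with $f_u\in V_u$, and
\begin{equation}\label{eq:main}
\sum_{u\in\max U}\norm{f_u}^2\le C_{\psi,q}\norm f^2 .
\end{equation}
\item[(c)] For $d=q+1$ and all $f_u\in V_u$ we have $\sum_{u\in U_q}\norm{f_u}^2\lesssim\norm{\sum_{u\in U_q}f_u}^2$.
\item[(d)] For $d=q+1$ every $f\in L_2(\mu)$ has exactly one generalized ANOVA decomposition.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:max}. To check the conditions, note that $g_j(t)/g_j(t+s)=\exp\int_t^{t+s}\lambda_j$. Hence \eqref{eq:C} is equivalent to
\begin{equation}\label{eq:hazard}
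\min\Big\{1,\int_t^{t+s}\lambda_j\Big\}\lesssim s\,\lambda_j(t+s).
\end{equation}
For $s\le t$ this follows from $\lambda_j(r)\lesssim\lambda_j(2r)$, and for $s>t$ it follows from $\min\{1,\int_0^r\lambda_j\}\lesssim r\lambda_j(r)$. Both properties hold if, for some $a,b\in[0,1]$, we have $\lambda_j(r)\asymp r^{-b}$ near infinity and either $\lambda_j(r)\asymp r^{-a}$ or $\lambda_j(r)\asymp\log(1/r)$ near zero.

\begin{example}\label{ex:three}
The three families used in \cite{PoWe25} satisfy $(C_j)$ for every $j$:
\begin{center}
\begin{tabular}{llcc}
\toprule
copula & $\psi(t)$ & $(a,b)$ for $j=0$ & $(a,b)$ for $j\ge1$\\
\midrule
Clayton, $\theta>0$ & $(1+t)^{-1/\theta}$ & $(0,1)$ & $(0,1)$\\
Gumbel, $\theta=1/\alpha>1$ & $\exp(-t^\alpha)$ & $(1-\alpha,1-\alpha)$ & $(1,1-\alpha)$\\
Frank, $\theta>0$ & $-\theta^{-1}\log(1-(1-\e^{-\theta})\e^{-t})$ & $(0,0)$ & $(0,0)$\\
\bottomrule
\end{tabular}
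\end{center}
In the first row $\lambda_j(t)=(j+1/\theta)/(1+t)$. In the second, induction gives $g_j(t)=\e^{-t^\alpha}\sum_{l=1}^jc_{jl}t^{l\alpha-j}$ with $c_{jl}>0$ for $j\geq1$. In the third, $\nu$ is supported on the positive integers and has all moments, so $1\le\lambda_j\le\lambda_j(0)<\infty$.
\end{example}

\begin{example}\label{ex:pareto}
Let $\dx\nu=\alpha z^{-\alpha-1}\dx z$ on $[1,\infty)$, where $\alpha>0$. Near infinity $\lambda_j\asymp1$. Near zero, $g_j(r)$ is comparable to $1$, $\log(1/r)$ or $r^{\alpha-j}$ according to whether $j<\alpha$, $j=\alpha$ or $j>\alpha$. So $(C_j)$ holds for $j\ne\alpha$. For $j=\alpha$ we have $r\lambda_j(r)\to0$ while $\int_0^r\lambda_j=\infty$, and \eqref{eq:hazard} fails at $t=0$.

Therefore every $f\in L_2(\mu)$ has a unique decomposition if and only if $\alpha\notin\{1,\ldots,d-2\}$. The exceptional parameters include large integers, for which $\nu$ is close to a point mass. With Gaussian marginals these densities are smooth and positive on $\R^d$, so the grid-closure of the support assumed in \cite[Section 3]{PoWe25} is not sufficient.
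\end{example}

\section{An inequality for mixed differences}\label{sec:mixed}
For a measurable function $h$ on $(0,\infty)^k$ define
\begin{gather*}
\Delta h(x,y)=\sum_{u\subseteq[k]}(-1)^{k-|u|}h(x_u,y_{u^c}),\\
e_h(z)=2^{-k}\iint|\Delta h(x,y)|^2\dx\pi_z(x)\dx\pi_z(y),\qquad \E(h)=\int e_h(z)\dx\nu(z).
\end{gather*}
The first identity of the next lemma is from \cite{LiOw06}.

\begin{lemma}\label{lem:energy}
If $h\in L_2(\pi_z)$, then $e_h(z)=\norm{h^z_{[k]}}_z^2$. For every measurable $h$ we have $e_h(z)=\inf_{p\in\N_{[k]}}\norm{h-p}_z^2$, and the function $z^{-k}e_h(z)$ is non-increasing.
\end{lemma}
\begin{proof}
The operator $\Delta$ annihilates $\N_{[k]}$, and the $2^k$ summands of $\Delta h^z_{[k]}$ are orthogonal. This gives the first identity. It also gives $e_h(z)\le\norm{h-p}_z^2$ for all $p\in\N_{[k]}$. If $e_h(z)<\infty$, then $\Delta h(\cdot,y)\in L_2(\pi_z)$ for almost every $y$. The highest classical ANOVA term of this function is of the form $h-p$ and attains equality. Finally, $z^{-k}\norm{h-p}_z^2=\int|h-p|^2\e^{-z|x|_1}\dx x$ is non-increasing for every $p$.
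\end{proof}

Thus $\E(h)$ is the squared error of the best approximation from $\N_{[k]}$ when the approximant may depend on the frailty $z$. We show that one approximant serves for all $z$.

\begin{theorem}\label{thm:key}
Let $k\ge1$ and assume $(C_0),\ldots,(C_{k-1})$. For every measurable $h$ with $\E(h)<\infty$ there is $p\in\N_{[k]}$ with $\norm{h-p}^2\lesssim\E(h)$.
\end{theorem}

The conditions enter only through a tail estimate for the frailty. Fix $\Gamma\ge1$ that is valid in \eqref{eq:C} for all $j<k$, and put $\eta=1/(2\Gamma)$. Define the conditional median $M_j(t)$ by $g_j(t+M_j(t))=g_j(t)/2$, with $M_j(0)=0$ if $g_j(0)=\infty$. Set
\[
W_j(t,s)=s^{2k-j}g_{2k}(t+s),\qquad
T_j(t,s)=\begin{cases}
\displaystyle\int_{zs<1}(zs)^{-\eta}z^j\e^{-zt}\dx\nu(z)&\text{if }s\ge M_j(t),\\[3mm]
\displaystyle\int_{zs\ge1}(zs)^{\eta}z^j\e^{-zt}\dx\nu(z)&\text{if }s<M_j(t).
\end{cases}
\]
The following lemma is proved in Appendix~\ref{sec:app}.

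\begin{lemma}\label{lem:tail}
Assume $(C_0),\ldots,(C_{k-1})$. There are $K\ge1$ and numbers $\omega_n\ge0$ such that, with $z_n=K2^{-n}$,
\begin{align}
T_j(t,2^n)&\lesssim W_j(t,2^n)+\omega_n\,z_n^{j-k}\,\e^{-z_nt},\label{eq:tail1}\\
\sum_{m\ge n}\omega_m&\lesssim\int_{z\le z_n}z^k\dx\nu(z)\label{eq:tail2}
\end{align}
for all $n\in\Z$. In \eqref{eq:tail1} either $j=0$ and $t=0$, or $1\le j<k$ and $t>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
By Lemma~\ref{lem:energy} we may subtract an element of $\N_{[k]}$ and assume $h\in L_2(\pi_z)$ for some $z$. In particular $h$ is square integrable on bounded sets. Throughout the proof $u\subsetneq[k]$ and $j=|u|$. For $u=\varnothing$ we have $|x_u|_1=0$, and integration over $x_u$ is omitted.

\emph{Step 1: approximation at one scale.}
Let $J_n=[2^n/(8k),2^{n+1}/(8k))$, let $A_{n,i}$ be the average over $x_i\in J_n$, and put $P_n=\prod_{i=1}^k(I-A_{n,i})$. Then $h-P_nh\in\N_{[k]}$, and $P_nh(x)$ is the average of $\Delta h(x,y)$ over $y\in J_n^k$. Define $n(z)$ by $1\le2^{n(z)}z<2$. On $J_{n(z)}$ the uniform density is at most $16k$ times the density of $\pi_z$. Hence Jensen's inequality gives
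\begin{equation}\label{eq:local}
\norm{P_{n(z)}h}_z^2\lesssim e_h(z).
\end{equation}

\emph{Step 2: adjacent scales.}
From $A_{n,i}A_{n+1,i}=A_{n+1,i}$ we obtain $P_nP_{n+1}=P_n$. Expanding $P_n$ yields
\begin{equation}\label{eq:diff}
P_nh-P_{n+1}h=\sum_{u\subsetneq[k]}D_{n,u}(x_u),\qquad D_{n,u}=(-1)^{k-j}\prod_{i\notin u}A_{n,i}\,P_{n+1}h.
\end{equation}
Again by Jensen's inequality,
\[
|D_{n,u}(x_u)|^2\lesssim2^{-n(2k-j)}\int_{J_n^{k-j}}\int_{J_{n+1}^k}|\Delta h(x,y)|^2\dx y\dx x_{u^c}.
\]
On the domain of integration $|x_{u^c}|_1+|y|_1\le2^n$, and the cubes $J_{n+1}^k$ are disjoint. So for every $z>0$,
\begin{equation}\label{eq:scales}
\sum_{n\in\Z}(2^nz)^{2k-j}\e^{-2^nz}\norm{D_{n,u}}_z^2\lesssim e_h(z).
\end{equation}
We use \eqref{eq:scales} twice. Integration against $\nu$ gives
\[
\sum_n\int|D_{n,u}|^2\,W_j(|x_u|_1,2^n)\dx x_u\lesssim\E(h).
\]
The $n$-th summand at $z=z_n$ gives $\norm{D_{n,u}}_{z_n}^2\lesssim e_h(z_n)$, and therefore
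\[
\sum_n\omega_nz_n^{j-k}\int|D_{n,u}|^2\e^{-z_n|x_u|_1}\dx x_u
\lesssim\sum_n\omega_nz_n^{-k}e_h(z_n)\lesssim\E(h).
\]
For the last inequality, observe that each superlevel set $I$ of $z^{-k}e_h(z)$ is an interval starting at zero, by Lemma~\ref{lem:energy}. By \eqref{eq:tail2} we have $\sum_{z_n\in I}\omega_n\lesssim\int_Iz^k\dx\nu$, and we integrate over the level. Together with \eqref{eq:tail1} we have shown
\begin{equation}\label{eq:T}
\sum_n\int|D_{n,u}(x_u)|^2\,T_j(|x_u|_1,2^n)\dx x_u\lesssim\E(h).
\end{equation}

\emph{Step 3: gluing.}
We sum each part of \eqref{eq:diff} starting from the scale that is typical given its own variables. Let $n_u=n_u(x_u)$ be the least integer with $2^{n_u}\ge M_j(|x_u|_1)$, and put
\[
\Sigma_{n,u}(x_u)=\sum_{n_u\le m<n}D_{m,u}(x_u)-\sum_{n\le m<n_u}D_{m,u}(x_u).
\]
Then $\Sigma_{n+1,u}-\Sigma_{n,u}=D_{n,u}$. By \eqref{eq:diff} the function
\begin{equation}\label{eq:r}
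r=P_nh+\sum_{u\subsetneq[k]}\Sigma_{n,u}
\end{equation}
does not depend on $n$, and $p=h-r$ lies in $\N_{[k]}$.

To estimate $\norm r_z$ we use \eqref{eq:r} with $n=n(z)$. The indices $m$ in the first sum defining $\Sigma_{n(z),u}$ are those with $2^m\ge M_j(|x_u|_1)$ and $2^mz<1$. The indices in the second are those with $2^m<M_j(|x_u|_1)$ and $2^mz\ge1$. The Cauchy--Schwarz inequality with geometric weights gives
\[
|\Sigma_{n(z),u}|^2\lesssim\sum_{n_u\le m<n(z)}(2^mz)^{-\eta}|D_{m,u}|^2+\sum_{n(z)\le m<n_u}(2^mz)^{\eta}|D_{m,u}|^2 .
\]
The integral of the right-hand side against $z^j\e^{-z|x_u|_1}\dx x_u\dx\nu(z)$ is the left-hand side of \eqref{eq:T}. With \eqref{eq:local} and \eqref{eq:mixture} we conclude that $\norm r^2\lesssim\E(h)$.
\end{proof}

\section{Stability of the maximal ANOVA terms}\label{sec:max}
The independence of $d$ comes from the following form of Bessel's inequality, which holds for every $\nu$.

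\begin{lemma}\label{lem:bessel}
Let $U$ be downward closed. Then $H(U)$ is closed in $L_2(\mu)$, and every $f=\sum_{u\in U}\varphi_u\in H(U)$ satisfies
\[
\sum_{u\in\max U}\E(\varphi_u)\le\norm f^2.
\]
Here $\E(\varphi_u)$ is formed in the variables $x_u$, and $\E(\varphi_\varnothing)=|\varphi_\varnothing|^2$.
\end{lemma}
\begin{proof}
Take $z$ with $f\in L_2(\pi_z)$, and let $\Delta_u$ be the mixed difference in the variables $x_u$. The $\pi_z$-average of $\Delta_uf$ over $y_u$ equals $\sum_{w\supseteq u}f_w^z$. If $u\notin U$, then $\Delta_uf=0$ and so $f_u^z=0$. If $u\in\max U$, it follows that $\Delta_u\varphi_u=\Delta_uf=\Delta_uf_u^z$, and Lemma~\ref{lem:energy} gives $e_{\varphi_u}(z)=\norm{f_u^z}_z^2$. Summing over $u$ and integrating over $z$ proves the inequality.

Now fix $z$ with $\nu((0,z])>0$. Then $g_d(t)\ge c\,\e^{-zt}$ for some $c>0$, so $L_2(\mu)$ embeds continuously in $L_2(\pi_z)$. Hence $H(U)=\{f\in L_2(\mu):f_u^z=0\text{ for }u\notin U\}$ is closed.
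\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a) implies (b) and (d).}
Let $U\subseteq U_q$ be downward closed, $f=\sum_{u\in U}\varphi_u\in H(U)$ and $\varnothing\ne u\in\max U$. Lemma~\ref{lem:bessel} gives $\E(\varphi_u)<\infty$. By Theorem~\ref{thm:key} there is $p\in\N_u$ with $\varphi_u-p\in L_2(\mu_u)$, and then $f-(\varphi_u-p)\in H(U\setminus\{u\})$. Induction on the size of $U$ shows
\[
H(U)=\sum_{u\in U}L_2(\mu_u).
\]
In particular, for $1\le|u|\le q+1$ the space $\N_u\cap L_2(\mu_u)$ is closed and equals $\sum_{v\subsetneq u}L_2(\mu_v)$. So we have the orthogonal sum
\begin{equation}\label{eq:split}
L_2(\mu_u)=V_u\oplus\big(\N_u\cap L_2(\mu_u)\big).
\end{equation}
Induction on $|u|$ now gives the existence statements in (b) and (d).

Let $h\in V_u$ with $1\le|u|\le q$. The function $p$ from Theorem~\ref{thm:key} is square integrable, and thus orthogonal to $h$ by \eqref{eq:split}. Therefore
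\begin{equation}\label{eq:coercive}
\norm h^2\le\norm{h-p}^2\lesssim\E(h).
\end{equation}
Together with Lemma~\ref{lem:bessel} this proves \eqref{eq:main} for every representation of $f$. In a representation of $f=0$ there is consequently no maximal non-zero term, which gives uniqueness in (b). Uniqueness in (d) follows, because $V_{[d]}$ is orthogonal to all other $V_u$.

\emph{Each of (b) and (d) implies (c).}
Under (b), bound the terms of order $q$ by \eqref{eq:main}, subtract them, and repeat with $U_{q-1},\ldots,U_0$. Under (d), the summation map $\bigoplus_uV_u\to L_2(\mu)$ is a bounded bijection, and the open mapping theorem applies.

\emph{(c) implies (a).}
Let $j\le q-1$ and suppose that $(C_i)$ is known for all $i<j$. Put $w=\{3,\ldots,j+2\}$, $t=|x_w|_1$ and $S(s)=g_j(t+s)/g_j(t)$. For $s>0$ and a measurable set $B$ define
\[
\varphi(x_1,x_w)=\one_B(x_w)\big(\one_{x_1>s}-S(s)\big),\qquad f=\varphi(x_1,x_w)-\varphi(x_2,x_w),
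\]
where the factor $\one_B$ is absent if $j=0$. The function $\varphi$ has a generalized ANOVA decomposition $\sum_u\varphi_u$. This is trivial for $j=0$, and otherwise it is the implication from (a) to (d) with $j$ in place of $q$. The terms $\varphi_u$ with $1\in u$ also occur in the resulting decomposition of $f$. Since $\varphi\perp L_2(\mu_w)$, statement (c) gives $\norm\varphi\le\norm{\sum_{u\ni1}\varphi_u}\lesssim\norm f$.

Given $x_w\in B$, the conditional second moments of $\varphi$ and $f$ are $S(s)(1-S(s))$ and $2(S(s)-S(2s))$. Both are continuous in $t>0$, and $B$ is arbitrary. Hence
\[
\tfrac12\min\{S(s),1-S(s)\}\le S(s)(1-S(s))\lesssim S(s)-S(2s)\le\frac{s\,g_{j+1}(t+s)}{g_j(t)}
\]
for all relevant $s$ and $t$. This is $(C_j)$.
\end{proof}

\section{ANOVA terms of lower order}\label{sec:lower}
From now on we assume $(C_0),\ldots,(C_{q-1})$. For $1\le j\le q$ define
\[
\kappa_j(d,q)=\sup\Big\{\sum_{|u|=j}\norm{f_u}^2: f\in H(U_q),\ \norm f\le1\Big\}.
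\]
By linearity this is the worst-case amplification of the squared error at order $j$. It is also the supremum of the sum of the Sobol indices $\sigma^2(f_u)/\sigma^2(f)$ of that order. For independent inputs it equals one.

\begin{theorem}\label{thm:upper}
We have $\kappa_j(d,q)\lesssim d^{q-j}$. If $\nu=(1-\tau)\delta_1+\tau\delta_2$ and $\tau>0$ is sufficiently small in terms of $q$, then $\kappa_j(d,q)\asymp d^{q-j}$ for all $1\le j\le q\le d$.
\end{theorem}
\begin{proof}
Let $f\in H(U_q)$ and $|w|=j$. Taking classical ANOVA terms in \eqref{eq:anova} gives $(f_w)_w^z=f_w^z-\sum_{u\supsetneq w}(f_u)_w^z$. By \eqref{eq:coercive} and Lemma~\ref{lem:energy},
\[
\norm{f_w}\lesssim\Big(\int\norm{f_w^z}_z^2\dx\nu(z)\Big)^{1/2}+\sum_{u\supsetneq w}\norm{f_u}.
\]
The set $w$ has at most $d^{l-j}$ supersets of size $l$, and a set of size $l$ has $\binom lj$ subsets of size $j$. For $a_j=\sum_{|w|=j}\norm{f_w}^2$ the Cauchy--Schwarz inequality thus yields $a_j\lesssim\norm f^2+\sum_{l=j+1}^qd^{l-j}a_l$. Downward induction proves the upper bound.

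For the two-point frailty all conditions hold, since $1\le\lambda_j\le2$. The lower bound is trivial for $j=q$, so let $j<q$. In the variables $y_i=\e^{-x_i}\in(0,1)$ the marginal densities are $\rho_u=1-\tau+\tau Y_u$, where $Y_u=\prod_{i\in u}2y_i$. Let $\Pi_u$ be the classical ANOVA projections for the Lebesgue measure on $(0,1)^q$. A function $h\in L_2(\mu_u)$ lies in $V_u$ exactly when $\rho_uh$ has zero integral in each of its variables. Hence $V_u=\rho_u^{-1}\operatorname{ran}\Pi_u$, as in \cite{Fe26}. The generalized ANOVA projections are therefore
\[
Q_u=\rho_u^{-1}\Pi_u\Big(\sum_v\rho_v^{-1}\Pi_v\Big)^{-1}=\Pi_u+O(\tau)
\]
in the operator norm.

The polynomial $b(y)=6y^2-6y+1$ is orthogonal to $1$ and $y$, but not to $y^2$. Put
\[
h=(2y_1-1)\prod_{i=2}^qb(y_i),\qquad B=\prod_{i=2}^q2y_ib(y_i).
\]
Then $\rho_{[q]}h-\tau B/3$ has zero integral in every variable, so $h-\tau B/(3\rho_{[q]})\in V_{[q]}$. Moreover $Q_{[j]}B=0$, because $B$ does not depend on $y_1$. From $\rho_{[q]}^{-1}=1+\tau-\tau Y_{[q]}+O(\tau^2)$ we get
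\[
h_{[j]}=\frac\tau3\,Q_{[j]}\big(B/\rho_{[q]}\big)=-\frac{\tau^2}3\,\Pi_{[j]}(Y_{[q]}B)+O(\tau^3).
\]
The function $Y_{[q]}B$ is a tensor product of non-constant factors with non-zero means. So none of its classical terms vanishes, and $h_{[j]}\ne0$ for small $\tau$.

Now form $f$ from $h$ by replacing each factor $b(y_i)$ with $i>j$ by the average of $b$ over its own group of $n=\lfloor(d-j)/(q-j)\rfloor$ variables. By exchangeability $f_{[j]}=h_{[j]}$. Given either value of the frailty, the variables $b(y_i)$ are independent and centered. Hence $\norm f^2=n^{j-q}\norm h^2$.
\end{proof}

Growth in $d$ is not special to this example. It occurs for every dependent copula of the class, including those of Example~\ref{ex:three}.

\begin{theorem}\label{thm:lower}
Let $\nu$ not be a point mass, and let $1\le j<q$ and $0<\delta<1$. There is no constant $C$ such that
\begin{equation}\label{eq:false}
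\norm{f_{[j]}}^2\le C\,d^{1-\delta}\norm f^2\qquad\text{for all }d>j\text{ and all }f\in H(U_{j+1}).
\end{equation}
In particular $\kappa_j(d,q)\to\infty$ as $d\to\infty$, and $\limsup_{d\to\infty}\log\kappa_{q-1}(d,q)/\log d=1$.
\end{theorem}
\begin{proof}
Assume \eqref{eq:false}. We show that this forces the functions $G_y(x)=g_1(x+y)/g_1(x)$, $y>0$, to be entire, zero-free and of finite order.

\emph{Step 1: test functions.}
Let $b_m$ be the orthonormal Legendre polynomial of degree $m$ on $[1,3]$, extended by zero. For $R\ge\max\{2,y\}$ and $n\ge1$ put
\[
h(x_1,x_2)=\one_{x_1>R}\,b_m(x_2),\qquad f=\frac1n\sum_{i=2}^{n+1}h(x_1,x_i),\qquad\Phi=G_y(x_2)-\one_{x_1>y}.
\]
First let $j=1$. As $G_y(x_2)=\mathbb P(X_1>y\mid x_2)$, the function $\Phi$ is orthogonal to $L_2(\mu_{\{2\}})$. It is also orthogonal to $V_{\{1,2\}}$, and $|\Phi|\le1$. Hence $|\langle h,\Phi\rangle|\le\norm{h_{\{1\}}}=\norm{f_{\{1\}}}$, and
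\begin{equation}\label{eq:test}
|\langle h,\Phi\rangle|^2\le C(n+j)^{1-\delta}\norm f^2 .
\end{equation}

For $j\ge2$ we add $j-1$ variables $x_w$. For a small cube $B$ put $\chi=\one_B(x_w)\e^{\mathrm iN|x_w|_1}$ and $\Phi'=\chi\cdot(\mathbb P(X_1>y\mid x_2,x_w)-\one_{x_1>y})$. Then $\Phi'$ is orthogonal to the highest term of $\chi h$ and to all terms without $x_1$. Apart from the term with index $\{1\}\cup w$, which is also a term of $\chi f$, each remaining term $(\chi h)_u$ omits a variable of $w$. Its norm is bounded in $N$ by Theorem~\ref{thm:upper}. Moreover $\mathbb E(\Phi'\mid x_u)\to0$ in $L_2$ as $N\to\infty$, by the Riemann--Lebesgue lemma and dominated convergence. Since $\langle\chi h,\Phi'\rangle$ and $\norm{\chi f}$ do not depend on $N$, we obtain
\[
|\langle\chi h,\Phi'\rangle|^2\le C(n+j)^{1-\delta}\norm{\chi f}^2\,\mathbb P(X_w\in B).
\]
Divide by $\mathbb P(X_w\in B)^2$ and shrink $B$ to a point with $|x_w|_1=1$. This gives \eqref{eq:test} for the conditional frailty distribution, which is proportional to $z^{j-1}\e^{-z}\dx\nu$ and is not a point mass. The rest of the proof uses only \eqref{eq:test}, so we call this distribution $\nu$ again.

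\emph{Step 2: analytic continuation.}
Subtracting the Taylor polynomial of $\e^{-zx}$ of degree $m-1$ at $x=2$ shows $|\int b_m\dx\pi_z|\le\sqrt2z\e^{-z}z^m/m!\le z^m/m!$. Also $\norm{b_m}_z\le1$. By conditional independence,
\[
\norm f^2\le\int\e^{-zR}\Big(\frac{z^{2m}}{m!^2}+\frac1n\Big)\dx\nu(z)\le\Big(\frac2R\Big)^{2m}+\frac1n.
\]
With $n=\lceil(R/2)^{2m}\rceil$, inequality \eqref{eq:test} becomes
\[
\Big|\int_1^3b_m(x)\,(G_y(x)-1)\,g_1(R+x)\dx x\Big|\le C'(2/R)^{\delta m},
\]
where $C'$ is independent of $m$ and $R$. Laplace's integral for the Legendre polynomials bounds the polynomial $b_m$ at $\zeta\in\C$ by $(m+\frac12)^{1/2}(2|\zeta|+5)^m$. For large $R$ the Legendre series of $(G_y-1)g_1(R+\cdot)$ therefore converges uniformly on the disc $\Omega_R=\{|\zeta|<(R/2)^\delta/8\}$. On this disc $|\zeta|\le(R-1)/2$, so $|g_1(R+\zeta)|\le g_1(1)$. It follows that $G_y(\zeta)g_1(R+\zeta)$ extends holomorphically to $\Omega_R$, with a bound independent of $R$.

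\emph{Step 3: contradiction.}
By Step 2, each $G_y$ extends meromorphically to $\C$. A pole $\zeta_0$ would imply $g_1(R+\zeta_0)=0$ for all large real $R$, which is impossible. So $G_y$ is entire. For $0<r<1$ the identity
\[
G_{y+1}(\zeta-r)=G_r(\zeta-r)\,G_y(\zeta)\,G_{1-r}(\zeta+y)
\]
holds for real $\zeta>1$ and hence on $\C$. A zero of $G_y$ would make $G_{y+1}$ vanish on a segment, so $G_y$ has no zeros. Likewise $g_1(\zeta+y)=G_y(\zeta)g_1(\zeta)$ shows that $g_1$ has no zeros with $\operatorname{Re}\zeta>0$.

Consequently $L=\log(g_1(1)/|g_1|)$ is harmonic and non-negative for $\operatorname{Re}\zeta>1$. As $g_1$ decays at most exponentially on the real axis, Harnack's inequality gives $L(R+\zeta)\le3L(R)=O(R)$ on $\Omega_R$. Hence $\log|G_1|\le O(R)$ on $\Omega_R$, and $G_1$ has order at most $1/\delta$. By Hadamard's theorem, a zero-free entire function of finite order is the exponential of a polynomial. So $\log G_1(x)=-\int_x^{x+1}\lambda_1$ is a polynomial on $[1,\infty)$. But this function is negative and strictly increasing, a contradiction.

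The last assertions follow because $\kappa_j(d,q)$ is non-decreasing in $d$ and obeys Theorem~\ref{thm:upper}.
\end{proof}

\section{Sensitivity analysis}\label{sec:loop}
We consider the selection rule of \cite[Algorithm 2]{PoWe25}, applied to the exact ANOVA terms of the approximations. Start with $U=U_q$. For $l=q,\ldots,1$, choose an approximation $f^\#\in H(\underline U)$ and remove from $U$ every set $u$ with $|u|\ge l$ and $\norm{f_u^\#}^2\le\varepsilon\sigma^2(f)$. Finally return $\max U$. The \emph{single-step rule} applies the same threshold to all non-empty sets at once, for one $f^\#\in H(U_q)$.

\begin{corollary}\label{cor:loop}
Let $f\in H(U_q)$ be non-constant, $U^*=\max\{u:f_u\ne0\}$ and $0<\varepsilon<1$.
\begin{itemize}
\item[(i)] Suppose that $\norm{f_u}^2\ge4\varepsilon\sigma^2(f)$ for all $u\in U^*$, and that $\norm{f-f^\#}^2<\varepsilon\sigma^2(f)/C_{\psi,q}$ in each round. Then the loop returns $U^*$, in every dimension.
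\item[(ii)] Let $q\ge2$ and $0<\gamma<1$, let the inputs be dependent, and let $f$ be a fixed function that does not involve $x_1$. For infinitely many $d$ there is $f^\#\in H(U_q)$ with $\norm{f-f^\#}^2<d^{-\gamma}\sigma^2(f)$ for which the output of the single-step rule contains $\{1\}$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i) we show that $U^*\cup U_l\subseteq U\subseteq\underline{U^*}\cup U_l$ before round $l$. This is true for $l=q$. If it is true for $l$, then $f-f^\#\in H(\underline U)$, and \eqref{eq:main} gives $\norm{f_u-f_u^\#}<\sqrt\varepsilon\,\sigma(f)$ for $u\in\max U$. Every member of $U$ with more than $l$ elements lies in $\underline{U^*}$. So the sets of $U^*$ with at least $l$ elements are maximal in $U$, and they are kept. The sets of size $l$ outside $\underline{U^*}$ are maximal as well. They have $f_u=0$ and are removed. This proves the claim for $l-1$, and in the end $U^*\subseteq U\subseteq\underline{U^*}$.

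For (ii), Theorems~\ref{thm:lower} and~\ref{thm:upper} provide, for infinitely many $d$, a function $r\in H(U_2)$ with $\norm{r_{\{1\}}}=1$ and $\norm r^2<d^{-\gamma}$. By \eqref{eq:main} its terms of order two have squared norm at most $C_{\psi,q}d^{-\gamma}$. For $f^\#=f+\sigma(f)r$ and large $d$, the set $\{1\}$ is kept and all its proper supersets are removed.
\end{proof}

In the original coordinates, finite sums of Fourier features are dense in each $L_2(\mu_u)$, and for fixed $d$ the terms depend continuously on the function. So $f^\#$ in (ii) can be taken to be a sum of $q$-sparse Fourier features.

\subsection*{Conclusion and outlook}
For Archimedean inputs with completely monotone generator, $q$ inequalities in one variable decide whether the ANOVA terms of functions of order $q$ are stable. When they hold, the maximal terms are stable uniformly in the dimension, while the terms of order $1\le j<q$ are not, unless the inputs are independent. Pruning from the top succeeds because every decision that affects the output concerns a maximal term.

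Our statements concern the population norm and the worst-case approximation error. We have not analysed the sampling error, nor the penalty by which \cite{PoWe25} enforces hierarchical orthogonality. For $j\le q-2$ it also remains open whether every dependent generator attains the exponent $q-j$. We have proved this for two-point frailties, and the exponent one as a lower bound in general.

\appendix
\section{Proof of the tail estimate}\label{sec:app}
We first record two consequences of \eqref{eq:C}.

\begin{lemma}\label{lem:aux}
Let $0\le i<k$, $s>0$ and $t\ge0$, with $t=0$ if $i=0$. On the range $s\ge M_i(t)$, the function $s^{2\eta}g_i(t+s)$ is non-increasing and
\begin{equation}\label{eq:up}
\int_{zs<1}(zs)^{-\eta}z^i\e^{-zt}\dx\nu\lesssim g_i(t+s)\lesssim s^{2k-i}g_{2k}(t+s).
\end{equation}
On the range $s\le M_i(t)$,
\begin{equation}\label{eq:low}
\int_{zs\ge1}(zs)^{\eta}z^i\e^{-zt}\dx\nu\lesssim s\,g_{i+1}(t+s).
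\end{equation}
\end{lemma}
\begin{proof}
For $s\ge M_i(t)$, condition \eqref{eq:C} reads $s\lambda_i(t+s)\ge2\eta$. This gives the monotonicity. It also gives the second inequality in \eqref{eq:up}, since $\lambda_l\ge\lambda_i$ for $l\ge i$. For $l\ge0$ the region $2^{-l-1}\le zs<2^{-l}$ contributes at most
\[
\e\,2^{(l+1)\eta}g_i(t+2^ls)\lesssim2^{-l\eta}g_i(t+s)
\]
to the integral in \eqref{eq:up}, and we sum over $l$.

For $s\le M_i(t)$ put $F(s)=g_i(t)-g_i(t+s)$. Now \eqref{eq:C} reads $F(s)\le\Gamma sF'(s)$, so $s^{-2\eta}F(s)$ is non-decreasing. On the region $2^l\le zs<2^{l+1}$ we have $1\le2(1-\exp(-2^{-l}zs))$. Its contribution to \eqref{eq:low} is thus at most
\[
2\cdot2^{(l+1)\eta}F(2^{-l}s)\lesssim2^{-l\eta}F(s)\lesssim2^{-l\eta}s\,g_{i+1}(t+s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Write $M=M_{k-1}$. If $g_{k-1}(0)=\infty$, take $K=1$ and $\omega_n=0$. Otherwise define $s_0$ by $g_{k-1}(s_0)=g_{k-1}(0)/4$, and put
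\[
\omega(s)=\int_{zs\ge1}(zs)^{\eta-1}z^k\dx\nu(z).
\]
By \eqref{eq:low} with $i=k-1$ and $t=0$, we have $\omega(s)\le C_1g_k(s)$ for $s\le M(0)$. In particular $\int z^{k-1+\eta}\dx\nu<\infty$, so after enlarging $C_1$ the bound holds for all $s\le s_0$. Choose $K\ge1$ with $C_1K\e^{-K}\le\frac12$. Since $\e^{-r}\le K\e^{-K}r^{\eta-1}$ for $r\ge K$,
\[
g_k(s)\le\int_{zs\le K}z^k\dx\nu+K\e^{-K}\omega(s),\qquad\text{and so}\qquad \omega(s)\le2C_1\int_{zs\le K}z^k\dx\nu\quad(s\le s_0).
\]
Set $\omega_n=\omega(2^n)$ if $2^n\le s_0$, and $\omega_n=0$ otherwise. For $s=2^n\le s_0$, summing a geometric series under the integral gives
\[
\sum_{m\ge n}\omega_m\lesssim\int\min\{1,(zs)^{\eta-1}\}z^k\dx\nu=\int_{zs<1}z^k\dx\nu+\omega(s)\lesssim\int_{zs\le K}z^k\dx\nu.
\]
This proves \eqref{eq:tail2}. For \eqref{eq:tail1} let $s=2^n$. There are four cases.

\emph{Case 1: $s\ge M_j(t)$.} Then $T_j(t,s)\lesssim W_j(t,s)$ by \eqref{eq:up}.

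\emph{Case 2: $s<M_j(t)$, but $s\ge M_i(t)$ for some $j<i<k$.} Take the least such $i$. For $zs\ge1$ we have $z^j\le s^{i-1-j}z^{i-1}$. So \eqref{eq:low} for $i-1$ and \eqref{eq:up} for $i$ give
\[
T_j(t,s)\lesssim s^{i-j}g_i(t+s)\lesssim W_j(t,s).
\]

In the remaining cases $s<M_i(t)$ for all $j\le i<k$, and in particular $s<M(t)$.

\emph{Case 3: $t>M(0)$.} Then $t>0$, so $j\ge1$ and $k\ge2$. There is $r\in(0,t)$ with $g_{k-1}(t-r)=2g_{k-1}(t)$, that is, $r=M(t-r)$. The monotonicity in Lemma~\ref{lem:aux}, at the base point $t-r$, gives $g_{k-1}(t-r+2^\Gamma r)\le g_{k-1}(t)/2$. Hence $M(t)\le2^\Gamma r$. Using $z^{k+1}\e^{-zr}\le(k+1)!\,r^{-k-1}$ and then \eqref{eq:up}, we find
\[
g_{2k}(t)\lesssim\frac{g_{k-1}(t-r)}{r^{k+1}}\lesssim\frac{g_{k-1}(t+M(t))}{M(t)^{k+1}}\lesssim g_{2k}(t+M(t))\le g_{2k}(t+s).
\]
Therefore $T_j(t,s)\le s^{2k-j}g_{2k}(t)\lesssim W_j(t,s)$.

\emph{Case 4: $t\le M(0)$.} Then $g_{k-1}(0)<\infty$, since otherwise $t=0$ and $s<M(0)=0$. Moreover $g_{k-1}(t+M(t))\ge g_{k-1}(0)/4$, so $s<M(t)\le s_0$. Split the integral $T_j(t,s)$ at $zs=K$. The part $1\le zs\le K$ is at most $\e^KW_j(t,s)$. On the part $zs>K$ we have $\e^{-zt}\le\e^{-z_nt}$ and $(zs)^\eta z^j\le s^{k-j}(zs)^{\eta-1}z^k$. This part is thus at most
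\[
s^{k-j}\omega(s)\e^{-z_nt}=K^{k-j}\omega_nz_n^{j-k}\e^{-z_nt}.\qedhere
\]
\end{proof}

\end{document}
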